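# Equilibrium Prices in Network-Constrained Demand Response: A Nash Implementation Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational generalized Nash equilibrium (v-GNE) is a common prediction for demand response markets with network constraints. It presumes that aggregators respect shadow prices that none of them is charged. We ask whether a utility company that does not know the aggregators' quadratic costs can obtain the v-GNE dispatch and uniform price as a pure Nash equilibrium outcome of a one-shot mechanism. We determine exactly which further outcomes must then be equilibria too. If the bid bounds are inactive and a capacity limit has a positive shadow price, they include a whole interval of prices, so no mechanism singles out the v-GNE. We construct a continuous mechanism whose equilibrium outcomes are precisely the unavoidable ones. It collects one bid from each of the $N$ aggregators and two estimates of the average bid. For $N\ge3$, a discontinuous semialgebraic mechanism does the same with $N+1$ numbers. With sufficiently wide bid bounds, no semialgebraic mechanism can use fewer on certain meshed networks of every size $N\ge 3$, or with three aggregators and a non-redundant capacity limit.

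## I. Introduction

A utility company that buys load adjustments must respect line and capacity limits without knowing what the adjustments cost. Chen, Scherpen and Monshizadeh [1], building on [2], study a simple market for this purpose. Each aggregator submits one number, all are paid one price, and infeasible bids are replaced by the nearest feasible ones. They model the competition as a game with shared constraints and compute its v-GNE in a distributed way.

The v-GNE is a standard refinement for such games [3]. Its efficiency in this market is bounded in [4], and its computation is an active subject [5]–[7]. However, an aggregator in the market of [1] may submit infeasible bids and never pays a shadow price. With the data of [1], it can gain by leaving the v-GNE (Section V). It is therefore natural to ask whether *any* market rule has the v-GNE dispatch and price as its only equilibrium outcome. The design in [8] obtains a unique equilibrium with regulated locational prices, and the scalar mechanisms in [9] support efficient allocations with individual payments. Neither yields the uniform price of [1].

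Implementation theory provides the tools. Maskin [10] showed that equilibrium outcomes obey a monotonicity condition. Walrasian allocations violate it on the boundary of the feasible set [11], which motivates minimal monotonic extensions [12]. Reichelstein and Reiter [13] found the least message dimension for implementing Walrasian allocations in exchange economies, and Segal [14] related the communication needed for implementation to that needed for verification. To our knowledge, neither the minimal extension nor the exact message dimension has been determined for the v-GNE of a network-constrained market.

This work makes three contributions:

- We identify the outcomes that are equilibria of every mechanism supporting the v-GNE. Without bid bounds, they consist of the v-GNE dispatch and an interval of prices. The interval is at least as long as the average shadow price of the capacity constraints.
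- We give a continuous, always feasible mechanism with exactly these pure equilibrium outcomes, with or without bid bounds. It uses $N+2$ numbers, however many lines the network has.
- Among semialgebraic mechanisms with these outcomes, we show for each $N\ge3$ that $N+1$ numbers suffice on every network and are necessary on some.

Section II recalls the market, and Section III derives the unavoidable equilibria. Section IV presents the mechanisms and the lower bound. Section V revisits the example of [1], and Section VI lists open questions.

### A. Notation

We write $\mathbf 1$ for the all-ones vector, $u_n$ for the $n$th unit vector, and $\bar\xi=\mathbf 1^\top\xi/N$. Vector inequalities hold entrywise, and $b\vee b'$ is the entrywise maximum. Interior and relative interior are denoted by $\operatorname{int}$ and $\operatorname{ri}$. For a closed convex set $Y$ and $y\in Y$, the normal cone is $\mathrm N_Y(y)=\{v: v^\top(y'-y)\le0\ \forall y'\in Y\}$. Thus $y=\operatorname{proj}_Y(\xi)$ if and only if $\xi-y\in\mathrm N_Y(y)$.

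### B. Semialgebraic geometry

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is. Such maps may be discontinuous, and they include clearing rules given by uniquely solvable linear or quadratic programs. We use three standard facts [15].

- **(F1)** Sets defined from semialgebraic data by logical operations and quantifiers over real variables are semialgebraic.
- **(F2)** Every semialgebraic set is a finite disjoint union of semialgebraic cells. On a cell, each coordinate either is a function of the preceding ones or is *free*, ranging over an open interval that depends on them. The dimension of a cell is its number of free coordinates. Semialgebraic maps do not increase dimension.
- **(F3)** A semialgebraic map on $W\subseteq\mathbb R^m$ is $C^2$ on a semialgebraic set $W'\subseteq W$, open in $\mathbb R^m$ and possibly empty, with $\dim(W\setminus W')<m$.

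## II. Problem Statement

The utility company buys a total adjustment $r>0$ from aggregators $n\in\mathcal N=\{1,\dots,N\}$, where $N\ge2$. The feasible dispatches form the polytope
$$X=\{x:\ \mathbf 1^\top x=r,\ \ 0\le x\le\hat x,\ \ -\hat f\le\Pi(e-x)\le\hat f\}.$$
Here $\hat x$ and $\hat f$ are the capacity and line limits, $e$ is the scheduled net load, and $\Pi$ contains the flow distribution factors. We assume that some point of $X$ satisfies all the inequalities strictly. Let $Q_n=[\underline x_n,\overline x_n]$ be the range of $x_n$ over $X$, and let $Q=\prod_nQ_n$.

In the scheme of [1], bids $\beta$ determine the price and dispatch
$$p(\beta)=\frac{r-\mathbf 1^\top\beta}{\alpha N},\qquad x(\beta)=\beta+\alpha p(\beta)\mathbf 1,\tag{1}$$
where $\alpha>0$. The bids lie in $\Omega=[\beta_{\min},\beta_{\max}]^N$, and we also allow $\Omega=\mathbb R^N$. The feasible bids form the set $K=\{\beta\in\Omega:x(\beta)\in X\}$, assumed nonempty. The *outcome* of $\beta\in K$ is the pair of dispatch and payments
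$$o(\beta)=\big(x(\beta),\,p(\beta)x(\beta)\big).$$
Since $r>0$, the outcome determines $\beta$.

Aggregator $n$ has cost $C_n(x_n)=a_nx_n^2+b_nx_n$ with $a_n>0$. We fix $a$ and let $b$ range over $\mathbb R^N$. Our negative results hold even if the utility company knows $a$, while our mechanisms use neither $a$ nor $b$.

A *mechanism* consists of message sets $M_n$, a dispatch rule $\chi:\prod_nM_n\to X$, and a payment rule $t:\prod_nM_n\to\mathbb R^N$, all independent of $b$. At a message profile $\mu$, aggregator $n$ earns $t_n(\mu)-C_n(\chi_n(\mu))$. An *equilibrium at $b$* is a pure Nash equilibrium of this game, and its outcome is $(\chi(\mu),t(\mu))$.

## III. Game Formulation

In the game of [1], aggregator $n$ minimizes $C_n(x_n(\beta))-p(\beta)x_n(\beta)$ subject to $\beta\in K$. Put
$$h=\frac1{\alpha(N-1)},\qquad D(x)=\sum_{n}\Big(C_n(x_n)+\frac h2x_n^2\Big).$$
By (1), the pseudo-gradient is $F(\beta)=\frac{N-1}{N}\big(\nabla D(x(\beta))-p(\beta)\mathbf 1\big)$. The set of v-GNEs is therefore
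$$\mathcal S(b)=\{\beta\in K:\ p(\beta)\mathbf 1-\nabla D(x(\beta))\in\mathrm N_K(\beta)\}.$$
A mechanism *supports the v-GNE* if $o(\beta)$ is an equilibrium outcome at $b$ for every $b$ and every $\beta\in\mathcal S(b)$.

The central object of this paper is the larger set
$$\mathcal E(b)=\{\beta\in K:\ p(\beta)\mathbf 1-\nabla D(x(\beta))\in\mathrm N_K(\beta)+\mathrm N_Q(x(\beta))\}.\tag{2}$$
A point of $\mathcal E(b)$ is a v-GNE unless some aggregator supplies its least or greatest feasible amount. To describe the other points, let $x^*=x^*(b)$ minimize $D$ over $X$, and define
$$p^*=p^*(b)=\tfrac1N\mathbf 1^\top\nabla D(x^*),$$
$$P(b)=\big\{p^*+\tfrac1N\mathbf 1^\top w:\ w\in\mathrm N_Q(x^*),\ -\nabla D(x^*)-w\in\mathrm N_X(x^*)\big\}.$$
The description of the v-GNE dispatch as a minimizer of $D$ appears in [4, Lemma 2].

**Lemma 1.** *Let $\beta\in K\cap\operatorname{int}\Omega$. Then:*

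1. *$\beta\in\mathcal S(b)$ if and only if $x(\beta)=x^*$ and $p(\beta)=p^*$.*
2. *$\beta\in\mathcal E(b)$ if and only if $x(\beta)=x^*$ and $p(\beta)\in P(b)$.*

*Moreover, $P(b)$ is an interval, and $P(b)\subseteq[p^*,\infty)$ if $x_n^*>\underline x_n$ for all $n$. If $\lambda^-,\lambda^+\ge0$ are KKT multipliers of $x\ge0$ and $x\le\hat x$ in the minimization of $D$, then*
$$P(b)\supseteq\big[\,p^*-\tfrac1N\mathbf 1^\top\lambda^-,\ p^*+\tfrac1N\mathbf 1^\top\lambda^+\,\big].\tag{3}$$

*Proof.* Given in the Appendix. ∎

Maskin's monotonicity argument [10] shows that no point of $\mathcal E(b)$ can be excluded.

**Theorem 1.** *Suppose a mechanism supports the v-GNE. Then $o(\beta)$ is an equilibrium outcome at $b$ for every $b$ and every $\beta\in\mathcal E(b)$.*

*In particular, if a v-GNE lies in $\operatorname{int}\Omega$ and $P(b)\ne\{p^*\}$, the mechanism has a continuum of equilibrium outcomes that are not v-GNE outcomes. If $\Omega=\mathbb R^N$, this happens on every network for a nonempty open set of positive vectors $b$.*

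*Proof.* Given in the Appendix. ∎

In [1] the vector $b$ is positive. The price increases in (3) and the last claim of Theorem 1 are obtained by raising entries of $b$, so they persist if only positive vectors are admitted.

We call a mechanism *tight* if its set of equilibrium outcomes equals $o(\mathcal E(b))$ for every $b$. A tight mechanism supports the v-GNE, and by Theorem 1 it has the smallest possible set of equilibrium outcomes.

## IV. Mechanism Design

### A. Mechanism description

We keep the bid modification of [1] and use the size of the modification to convey shadow prices, as in Robinson's normal map [16]. For $\xi\in\mathbb R^N$ and $\beta=\operatorname{proj}_K(\xi)$, define
$$c_n(\xi)=p(\beta)-hx_n(\beta)-\frac{\xi_n-\beta_n}{\alpha}$$
and the *tariff*
$$T_n(q;\xi)=p(\beta)x_n(\beta)+c_n(\xi)\big(q-x_n(\beta)\big),\qquad q\in Q_n.$$
The tariff pays the uniform price for the amount $x_n(\beta)$ and settles departures from that amount at the rate $c_n(\xi)$.

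Following Hurwicz [17], we make each aggregator's tariff independent of its own message. For this we use the estimates of the average bid that aggregators already maintain in the algorithm of [1]. Given the average, any one bid can be reconstructed from the others. Feasibility is ensured by projection, as in [18].

> **Mechanism 1: Bidding with two estimates**
>
> **Messages.** Each aggregator submits $\xi_n\in\mathbb R$. Aggregators 1 and 2 also submit estimates $\sigma_1,\sigma_2\in\mathbb R$.
>
> **Dispatch.** With $\beta=\operatorname{proj}_K(\xi)$ and $\varepsilon=\min\{1,\,|\sigma_1-\bar\xi|+|\sigma_2-\bar\xi|\}$, set
> $$\chi=\operatorname{proj}_X\big(\beta+\varepsilon(\xi-\beta)\big).$$
>
> **Reconstruction.** Let $j(1)=2$, and $j(n)=1$ for $n\ne1$. Obtain $\xi^{(n)}$ from $\xi$ by replacing $\xi_n$ with $N\sigma_{j(n)}-\sum_{m\ne n}\xi_m$.
>
> **Payments.** Pay aggregator $n$ the amount $T_n(\chi_n;\xi^{(n)})$. For $n\in\{1,2\}$, subtract the fine $(\sigma_n-\bar\xi)^2$.

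For $\beta\in K$ we have $\operatorname{proj}_X(\beta)=x(\beta)$, because $x(\beta)$ lies in $X$ and is the projection of $\beta$ onto $\{\mathbf 1^\top x=r\}$. Hence, when both estimates are correct, the outcome is $o(\operatorname{proj}_K(\xi))$, as in [1]. Payments can depart from the uniform price only when an estimate is wrong.

### B. Equilibrium analysis

Call $\xi$ *stable at $b$* if, for every $n$, the amount $x_n(\operatorname{proj}_K(\xi))$ maximizes $T_n(q;\xi)-C_n(q)$ over $q\in Q_n$.

**Lemma 2.** *$\mathcal E(b)=\{\operatorname{proj}_K(\xi):\ \xi\text{ is stable at }b\}$.*

*Proof.* Given in the Appendix. ∎

**Theorem 2.** *Mechanism 1 is continuous and tight. Its equilibria at $b$ are exactly the profiles in which $\sigma_1=\sigma_2=\bar\xi$ and $\xi$ is stable at $b$.*

*Proof.* Given in the Appendix. ∎

If $\beta^*$ is a v-GNE, then
$$\xi^*=\beta^*-\tfrac{\alpha N}{N-1}F(\beta^*)\tag{4}$$
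projects onto $\beta^*$ and satisfies $c_n(\xi^*)=C_n'(x_n(\beta^*))$, so it is stable. If also $\beta^*\in\operatorname{int}\Omega$, Lemma 1 gives $\mathbf 1^\top F(\beta^*)=0$, so $\xi^*$ and $\beta^*$ have the same average. Once the algorithm of [1] has converged to such a point, each aggregator can form its equilibrium message from its local variables.

### C. Communication analysis

The market of [1] uses $N$ numbers and Mechanism 1 uses $N+2$. Counting numbers requires a regularity condition, since otherwise several can be encoded in one. We call a mechanism *semialgebraic of size $\sum_nd_n$* if the sets $M_n\subseteq\mathbb R^{d_n}$ and the maps $\chi,t$ are semialgebraic.

**Theorem 3.** *Let $N\ge3$. On every network there is a tight semialgebraic mechanism of size $N+1$. There is none of smaller size if some $\beta\in K\cap\operatorname{int}\Omega$ satisfies one of the following:*

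- *(a) $x(\beta)$ is a vertex of $X$, and $x_n(\beta)>\underline x_n$ for all $n$.*
- *(b) $N=3$, and $x(\beta)$ lies in the relative interior of an edge of $X$ on which $x_3=\overline x_3$.*

*Proof.* Given in the Appendix. ∎

Suppose the bid bounds are wide enough. Condition (b) then holds whenever the capacity limit of aggregator 3 is not redundant, even on a radial feeder with no line limits.

Condition (a) can be met for every $N\ge3$. Join $N$ buses pairwise by identical lines, with $e_n=r/N$ and ample capacities, so that the line limits read $|x_m-x_n|\le f$ for some $0<f<r/N$. Then $v=\frac{r-f}{N}\mathbf 1+fu_1$ is a vertex of $X$, and
$$v_n\ge\frac{r-f}N>\frac{r-(N-1)f}N=\underline x_n .$$

The mechanism of size $N+1$ is discontinuous and uses unbounded payments off equilibrium. Its purpose is to show that the lower bound is exact.

## V. Case Study

We take the five aggregators of [1], with $r=600$, $\alpha=1$ and $\Omega=[0,150]^5$. The line serving aggregator 2 imposes $x_2\le100$. We omit the other line limits, which do not bind in that study. Table I lists the data and the solution of the KKT equations, rounded to two decimals.

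**Table I.** Data and equilibrium values

| $n$ | $a_n$ | $b_n$ | $\overline x_n$ | $x_n^*$ | $\partial_nD(x^*)$ | $\beta_n^*$ | $\xi_n^*$ |
|---|---|---|---|---|---|---|---|
| 1 | 0.0050 | 0.40 | 250 | 133.09 | 35.00 | 100.87 | 98.09 |
| 2 | 0.0065 | 0.38 | 100 | 100 | 26.68 | 67.78 | 73.32 |
| 3 | 0.0085 | 0.36 | 250 | 129.75 | 35.00 | 97.53 | 94.75 |
| 4 | 0.0070 | 0.37 | 110 | 110 | 29.41 | 77.78 | 80.59 |
| 5 | 0.0095 | 0.80 | 220 | 127.15 | 35.00 | 94.93 | 92.15 |

The v-GNE price is $p^*=32.22$. Under bid modification alone, $\beta^*$ is not a Nash equilibrium. If aggregator 1 lowers its bid by 20, the price rises by 4. Aggregators 2 and 4 cannot expand, so its dispatch falls by only $40/3$, and its net revenue rises from about 4147 to 4218. Under Mechanism 1, the bids (4) with $\sigma_1=\sigma_2=87.78$ form an equilibrium with outcome $o(\beta^*)$.

The vectors $w$ in the definition of $P(b)$ have $w_2\in[0,8.32]$, $w_4\in[0,5.59]$ and zeros elsewhere. Hence
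$$P(b)=[32.22,\ 35.00],$$
and all the corresponding bids lie in $\operatorname{int}\Omega$. Every mechanism that supports the v-GNE thus also has an equilibrium in which the utility company pays 8.6% more for the same dispatch.

## VI. Conclusion

The v-GNE of this market can be made a Nash equilibrium outcome without knowledge of costs, but in general it cannot be made the only one. The unavoidable outcomes are given by (2). A continuous mechanism attains them with $N+2$ numbers, and for $N\ge3$ the worst-case minimum over semialgebraic mechanisms is $N+1$. We have not determined whether a continuous mechanism can always use $N+1$ numbers, or whether $N$ suffice on radial networks with more than three aggregators. Mixed equilibria and voluntary participation are also left open.

## Appendix

### Proof of Lemma 1

Write $x=x(\beta)$ and $p=p(\beta)$. Near $\beta$, the set $K$ coincides with $X+\mathbb R\mathbf 1$, so $\mathrm N_K(\beta)=\mathrm N_X(x)\cap\mathbf 1^\perp$. The cone $\mathrm N_X(x)$ is invariant under adding multiples of $\mathbf 1$. Hence, for any $w$, the inclusion $p\mathbf 1-\nabla D(x)-w\in\mathrm N_K(\beta)$ is equivalent to
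$$-\nabla D(x)-w\in\mathrm N_X(x),\qquad Np=\mathbf 1^\top(\nabla D(x)+w).\tag{5}$$
Taking $w=0$ proves item 1.

Since $X\subseteq Q$, we have $\mathrm N_Q(x)\subseteq\mathrm N_X(x)$. For $w\in\mathrm N_Q(x)$, the inclusion in (5) therefore implies $-\nabla D(x)\in\mathrm N_X(x)$, that is, $x=x^*$. This proves item 2.

The admissible vectors $w$ in the definition of $P(b)$ form a convex set containing $0$, so $P(b)$ is an interval. If $x_n^*>\underline x_n$ for all $n$, every $w\in\mathrm N_Q(x^*)$ is nonnegative, so $P(b)\subseteq[p^*,\infty)$.

Finally, the KKT conditions read $-\nabla D(x^*)=\lambda^+-\lambda^-+\eta$, where $\eta\in\mathrm N_X(x^*)$ collects the balance and line terms. By complementarity, $\lambda^+$ and $-\lambda^-$ belong to $\mathrm N_Q(x^*)$. Thus $w=\lambda^+$ and $w=-\lambda^-$ are both admissible, which gives (3). ∎

### Proof of Theorem 1

Let $\beta\in\mathcal E(b)$. By (2), $\beta\in\mathcal S(b+w)$ for some $w\in\mathrm N_Q(x(\beta))$. The mechanism therefore has an equilibrium $\mu$ at $b+w$ with outcome $o(\beta)$.

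The payoff of aggregator $n$ at $b$ equals its payoff at $b+w$ plus $w_n\chi_n$. Among unilateral deviations, $\mu$ maximizes the first term. It also maximizes the second, because $\chi_n$ always lies in $Q_n$ and $w_n\in\mathrm N_{Q_n}(x_n(\beta))$. Hence $\mu$ is an equilibrium at $b$.

If a v-GNE lies in $\operatorname{int}\Omega$, Lemma 1 shows that $x^*-\alpha p\mathbf 1\in\mathcal E(b)\setminus\mathcal S(b)$ for all $p\in P(b)\setminus\{p^*\}$ close to $p^*$. This gives the continuum.

For the last claim, take a vertex $v$ of $X$ with $v_1=\overline x_1$. The set of $b$ with $-\nabla D(v)\in\operatorname{int}\mathrm N_X(v)$ is nonempty and open. It is invariant under adding multiples of $\mathbf 1$, so it meets the positive orthant. For such $b$ we have $x^*=v$, and small positive multiples of $u_1$ are admissible in the definition of $P(b)$. ∎

### Proof of Lemma 2

Let $\beta=\operatorname{proj}_K(\xi)$ and $w_n=c_n(\xi)-C_n'(x_n(\beta))$. By concavity, $\xi$ is stable if and only if $w\in\mathrm N_Q(x(\beta))$. The definition of $c_n$ gives
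$$p(\beta)\mathbf 1-\nabla D(x(\beta))=(\xi-\beta)/\alpha+w.$$
As $\xi$ ranges over the points that project onto $\beta$, the vector $(\xi-\beta)/\alpha$ ranges over $\mathrm N_K(\beta)$. Comparison with (2) completes the proof. ∎

### Proof of Theorem 2

The rules are compositions of continuous maps. Fix the messages of all aggregators other than $n$. This fixes $\xi^{(n)}$, and hence
$$V_n=\max_{q\in Q_n}\big\{T_n(q;\xi^{(n)})-C_n(q)\big\}.$$
The payoff of aggregator $n$ is at most $V_n$ minus its fine. We claim that its supremum is $V_n$.

Let $\xi_n$ range over $\mathbb R$, and if $n\le2$ keep $\sigma_n=\bar\xi$, so that no fine is due. Since $\sigma_{j(n)}$ is fixed, $\varepsilon=1$ and $\chi=\operatorname{proj}_X(\xi)$ for large $|\xi_n|$. Then $(\xi-\chi)^\top(x'-\chi)\le0$ for all $x'\in X$. As $X$ is bounded, $\xi_n(x_n'-\chi_n)$ is bounded above uniformly in $\xi_n$.

Choosing $x_n'=\overline x_n$ shows that $\chi_n\to\overline x_n$ as $\xi_n\to\infty$. Likewise, $\chi_n\to\underline x_n$ as $\xi_n\to-\infty$. By continuity, $\chi_n$ takes every value in $\operatorname{int}Q_n$, which proves the claim.

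A profile is therefore an equilibrium if and only if both fines vanish and every $\chi_n$ attains $V_n$. When the fines vanish, $\xi^{(n)}=\xi$ for all $n$ and the outcome is $o(\operatorname{proj}_K(\xi))$. The second requirement then says that $\xi$ is stable. Tightness follows from Lemma 2. ∎

### Proof of Theorem 3

Steps 1 and 2 construct the mechanism, and Steps 3 to 5 prove the lower bound. Step 2 adapts the challenges and unbounded rewards of canonical mechanisms [10]. Step 3 uses the rectangle argument of message space theory [19]. First-order conditions were used to bound message dimension in [13].

**Step 1: A code.** The set
$$\{(c_1(\xi),\,T_1(0;\xi),\,\xi):\ \xi\in\mathbb R^N\}\subseteq\mathbb R^{N+2}$$
is semialgebraic of dimension $N$. Decompose it into cells numbered $1,2,\dots$ by (F2). Given $\xi$, let $l$ be the number of the cell containing its point. List the free coordinates of that point in order, and pad the list with zeros to obtain $y\in\mathbb R^N$.

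Then $(l,y)$ determines $\xi$. Also, $(l,y_1,y_2)$ determines the first two coordinates, and hence the affine function $T_1(\cdot\,;\xi)$.

Fix a semialgebraic bijection $s:\mathbb R\to(0,1)$, and put
$$\phi_1=s(y_N),\qquad\phi_2=l+s(y_1),\qquad\phi_n=s(y_{n-1})\quad(3\le n\le N).$$
The *codeword* of $\xi$ is the profile in which aggregator 1 sends $(\phi_1,\sum_{n\ge2}\phi_n)$ and each aggregator $n\ge2$ sends $\phi_n$. It consists of $N+1$ positive numbers and determines $\xi$.

If the message of aggregator $n$ is erased, the remaining messages still determine $T_n(\cdot\,;\xi)$. For $n\ge2$, the sum restores $\phi_n$. For $n=1$, the pair $(\phi_2,\phi_3)$ suffices.

**Step 2: The mechanism.** Aggregator $n$ may send its part of any codeword. It may instead *request* an amount $q\in\operatorname{int}Q_n$ by sending $-q$, or $(-q,0)$ if $n=1$.

Call $n$ *checked* if the other messages can be completed to a codeword. By Step 1, they then determine a tariff $T_n$. The rules are as follows.

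- At the codeword of $\xi$, the dispatch is $x(\operatorname{proj}_K(\xi))$. If exactly one aggregator $n$ makes a request $q$, it is the least-norm point of $X$ with $x_n=q$. Otherwise it is a fixed point of $X$.
- A checked aggregator receives $T_n(\chi_n)$ if it makes a request or the profile is a codeword. Otherwise it receives $T_n(\chi_n)-1$.
- An unchecked aggregator receives $1/(q-\underline x_n)$ if it requests $q$, and $0$ otherwise.

These rules are semialgebraic by (F1). An unchecked aggregator can obtain arbitrarily large payoffs, so at an equilibrium all aggregators are checked. In particular nobody makes a request, since a request leaves the others unchecked.

The supremum of a checked aggregator's payoff is $\max_{Q_n}(T_n-C_n)$, and it is approached through requests. At a profile that has no requests and is not a codeword, its payoff falls short of this by at least 1. The equilibria are thus exactly the codewords of stable vectors $\xi$, with outcomes $o(\operatorname{proj}_K(\xi))$. Lemma 2 gives tightness.

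**Step 3: Messages determine costs.** Suppose a tight semialgebraic mechanism has size at most $N$. Let $\Phi$ be the vertex in (a), or the relative interior of the edge in (b). In both cases $x_n>\underline x_n\ge0$ for all $x\in\Phi$ and all $n$. Let $B$ be the set of $b$ such that
$$x^*\in\Phi,\qquad-\nabla D(x^*)\in\operatorname{ri}\mathrm N_X(x^*),\qquad\beta^*(b):=x^*-\alpha p^*\mathbf 1\in\operatorname{int}\Omega .$$

Let $x$ range over the affine hull of $\Phi$, and $\nu$ over the orthogonal complement of its direction. The map $(x,\nu)\mapsto\nu-\operatorname{diag}(2a_n+h)x$ is an affine bijection onto $\mathbb R^N$, because the diagonal matrix is positive definite. For $b\in B$, it sends $(x^*,\nabla D(x^*))$ to $b$. It follows that $B$ is open and semialgebraic, and that $x^*$ and $p^*$ are affine on $B$. The set $B$ is nonempty by hypothesis, since adding multiples of $\mathbf 1$ to $\nu$ adjusts $p^*$ freely.

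Say that $\mu$ *serves* $b\in B$ if it is an equilibrium at $b$ with outcome $o(\beta^*(b))$. By tightness, every $b\in B$ is served. We claim:

$(\ast)$ *If $\mu$ serves $b$ and is also an equilibrium at some $b'\ge b$, then $b'=b$.*

Indeed, tightness gives $\beta^*(b)\in\mathcal E(b')$. Lemma 1 then yields $x^*(b')=x^*(b)$ and
$$p^*(b)\ge p^*(b')=p^*(b)+\mathbf 1^\top(b'-b)/N,$$
which proves $(\ast)$.

If some $M_n$ were a single point, raising $b_n$ would preserve all equilibria, contrary to $(\ast)$. Hence $d_n=1$ for all $n$.

If $\mu$ serves both $b$ and $b'$, it is an equilibrium at $b\vee b'$, because each aggregator's optimality involves only its own coefficient. By $(\ast)$, $b=b'$. So there are a semialgebraic set $W\subseteq\mathbb R^N$ and a semialgebraic surjection $g:W\to B$ such that each $\mu\in W$ serves $g(\mu)$.

Take $W'$ as in (F3). The set $g(W\setminus W')$ has measure zero by (F2), and so do the critical values of $g$ on $W'$, by Sard's theorem. Since $B$ has positive measure, $W'$ contains an open box $U$ on which $g$ is $C^2$ with invertible Jacobian.

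On $U$, put $x=x^*\circ g$ and $p=p^*\circ g$, so that $\chi=x$ and $t=px$. Write $\partial_n=\partial/\partial\mu_n$. Each $\mu\in U$ is an equilibrium at $g(\mu)$, so
$$\big(p-C_n'(x_n)\big)\,\partial_nx_n+x_n\,\partial_np=0,\qquad n\in\mathcal N,\tag{6}$$
where $C_n'$ is evaluated with $b=g(\mu)$.

**Step 4: Case (a).** Here $x$ is constant and positive, so (6) gives $\nabla p=0$. But $p$ equals a constant plus $\mathbf 1^\top g/N$. This contradicts the invertibility of the Jacobian of $g$.

**Step 5: Case (b).** Here
$$\nabla D(x)=(p+h\Delta,\ p+h\Delta,\ p-2h\Delta)$$
for some $\Delta>0$, and $(x_1,p,\Delta)$ are affine coordinates on $B$. Since $x_3$ is constant and positive, (6) gives $\partial_3p=0$.

Let $\mu,\mu'\in U$ differ only in the third entry. They give aggregator 3 the same dispatch, the same payment and the same alternatives. Hence $\mu$ is also an equilibrium at $(g_1(\mu),g_2(\mu),g_3(\mu'))$. By $(\ast)$, $g_3(\mu')\le g_3(\mu)$, and equality follows by symmetry. Thus $p-2h\Delta$, and therefore $\Delta$, does not depend on $\mu_3$. Invertibility of the Jacobian now means
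$$\partial_3x_1\ne0,\qquad\partial_1p\,\partial_2\Delta\ne\partial_2p\,\partial_1\Delta.\tag{7}$$

Put $\rho=p/h$, $R=r-\overline x_3$ and $z=x_1$, so that $x_2=R-z$. Since $g$ is an open map on $U$, we may shrink $U$ so that $\Delta$ differs from $x_1$, $x_2$ and $R/2$. For $n=1,2$ we have $p-C_n'(x_n)=h(x_n-\Delta)$, so (6) becomes
$$\partial_1z=G:=-\frac{z}{z-\Delta}\,\partial_1\rho,\qquad\partial_2z=H:=\frac{R-z}{R-z-\Delta}\,\partial_2\rho .$$
Regard $G$ and $H$ as functions of $(\mu_1,\mu_2,z)$. Equality of the mixed derivatives of $z$ gives
$$\partial_2G+H\,\partial_zG=\partial_1H+G\,\partial_zH.\tag{8}$$

Fix $(\mu_1,\mu_2)$. By (7), $z$ sweeps an interval as $\mu_3$ varies. Both sides of (8) are rational in $z$, so (8) is an identity of rational functions. Multiply it by $(z-\Delta)^2$ and let $z\to\Delta$. The right side tends to zero, because $H$ has no pole at $\Delta$. Dividing the limit of the left side by $\Delta$ gives
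$$\partial_1\rho\,\partial_2\Delta=\frac{R-\Delta}{R-2\Delta}\,\partial_1\rho\,\partial_2\rho .$$
Exchanging the roles of aggregators 1 and 2 gives the same expression for $\partial_2\rho\,\partial_1\Delta$. The two are therefore equal, which contradicts (7). ∎
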